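\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=90pt]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{con}{Condition}[section]
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Treewidth Governs the Cost of Learning Discrete Bayesian Networks from Data Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation and model selection of discrete Bayesian networks are studied when values are missing at random. The mechanism is unknown and arbitrary, except that each record is complete with probability at least $\beta>0$. The networks have $N$ nodes, bounded in-degree, non-degenerate family marginals and treewidth $t$.

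The observed log-likelihood, which is not concave, is replaced by a concave function of the density ratio $w$ with respect to a current network $Q$,
$$
\Psi(w)=E\,\psi\big(E_Q[w\mid \text{observed values}]\big)-E_Q w ,
$$
where $\psi$ is a modified logarithm. Polynomials $w$ of bounded degree are shown to suffice. This yields root-$n$ consistent estimation and, under a margin condition, consistent selection of the graph, from polynomially many records and in time $N^{O(1)}2^{O(t)}$ per record.

Conversely, if learning parity with noise is subexponentially hard, then on \emph{every} graph of treewidth $t$, with eight states per node, learning takes time $2^{t^{\Omega(1)}}$. This holds even if 99\% of the records are complete and only one probability table is unknown. Learning is therefore possible in quasi-polynomial time if and only if the treewidth is polylogarithmic. For data missing completely at random, treewidth plays no role.
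\end{abstract}

\noindent{\bf AMS subject classifications:} Primary 62D10, 62H22; secondary 68Q32.

\noindent{\bf Keywords:} Bayesian networks, categorical data, model selection, missing at random, treewidth, computational complexity.

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Discrete Bayesian networks scale to thousands of variables largely because their likelihood decomposes. With complete records, tables are estimated by counting and graphs are scored one node at a time. Missing values break the decomposition. The usual remedy is the EM algorithm \cite{lauritzen} or its structural version \cite{friedman}. These rest on the observed likelihood, which may be used without a model for the missingness whenever the data are missing at random (MAR) \cite{rubin}. They have two drawbacks. Each iteration requires probabilistic inference, whose cost is exponential in the treewidth. Moreover, the observed likelihood is not concave, and the convergence theory is local \cite{bauer}.

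Balov \cite{balov} avoided both drawbacks with the node-average log-likelihood (NAL), which scores a node on the records where it is observed together with its parents. He proved consistent model selection for data missing completely at random (MCAR), and \cite{bodewes} extended this to conditional Gaussian networks. He also observed that under MAR the population NAL need not identify the graph. Inference-free estimators for a form of MAR were later given in \cite{broeck}. Unless more is known about the mechanism, they stratify on the joint value of all fully observed variables, so the number of strata can be exponential.

Two questions are thus left open. Can any method be as cheap as NAL and remain valid under MAR? And when inference is affordable, can one provably reach the true network rather than a local maximum?

Both questions are computational. If every record has a positive chance of being complete, the law of the data is identified under MAR \cite{gill}, and convergence rates of likelihood methods are available for general non-monotone mechanisms \cite{cherief,zou}. Some use of the model for the complete data is unavoidable, because an arbitrary mechanism cannot be estimated in high dimension \cite{robins}. Recent algorithms and computational barriers for missing data concern Gaussian and linear models in which part of the sample is missing \emph{not} at random \cite{verchand,caramanis}. Treewidth is known to govern worst-case inference \cite{chandra,kwisthout}. That fact alone says nothing about learning, which is easy on every graph under MCAR.

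We answer the two questions with three results.

First, we reduce learning under an arbitrary MAR mechanism to inference. The complete records are biased, but they locate the network within a distance that does not grow with $N$. At that distance the density ratio is close to a polynomial of bounded degree, and the likelihood is concave in the coefficients. To our knowledge no polynomial-time guarantee was available in this setting, even for Markov chains.

Second, we show that any rule which selects the graph from low-order marginals with some margin can be carried over to MAR data at a similar cost. No node order is needed.

Third, under a standard cryptographic assumption, we show that no graph of large treewidth admits a fast learning algorithm. In particular, no modification of NAL can be both efficient and valid for all MAR mechanisms.

Section \ref{sec:formulation} sets up the problem and introduces the concave objective. Section \ref{sec:procedures} describes the estimation and selection procedures. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}, and its consequences. After a short conclusion, all proofs are collected in Section \ref{sec:proofs}.

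%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation and motivation}\label{sec:formulation}

\subsection{Basic definitions}

Let $X=(X_i)_{i=1}^N$, $N\ge2$, be a vector of variables with $r$ states each. All directed acyclic graphs (DAGs) have parent sets $Pa_i$ of size at most $d$. The number of children is not restricted. The \emph{family} of a node consists of the node and its parents. The \emph{moral graph} joins any two nodes that belong to a common family, and $t(G)$ denotes its treewidth. The \emph{skeleton} is obtained from $G$ by forgetting the directions. Two DAGs are \emph{equivalent} if they encode the same conditional independence relations.

A network on $G$ is a distribution $P(x)=\prod_iP(x_i\mid x_{Pa_i})$. Its table has the entries $\theta_{i,kj}=P(X_i=k\mid Pa_i=j)$. We call $c=(i,k,j)$ a \emph{cell} and write $\theta_c=\theta_{i,kj}$. The indicators of the events $(X_i=k,Pa_i=j)$ and $(Pa_i=j)$ are $1_c$ and $1_{i,j}$.

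\begin{deff}
A network on $G$ is $\gamma$-regular if every cell has probability either $0$ or at least $\gamma$. The set of such networks is $\mathcal P(G,\gamma)$.
\end{deff}

For example, a network whose table entries are all at least $\gamma^{1/(d+1)}$ is $\gamma$-regular. Deterministic relations are also allowed. No decay of correlations is assumed.

A missing data mechanism gives the probability $g(O\mid x)$ that the set of observed nodes is $O\subseteq[N]$ when $X=x$. A record is the pair $Y=(O,X_O)$, and $P^g$ denotes its law when $X\sim P$.

\begin{deff}
The class $\mathcal M(\beta)$ consists of the mechanisms such that $g(O\mid x)$ depends on $x$ only through $x_O$ (MAR), and $g([N]\mid x)\ge\beta$ for all $x$.
\end{deff}

Such a mechanism may use exponentially many patterns and need not be monotone or sequential. The lower bound $\beta$ is the usual positivity condition of MAR theory. It is stronger than the condition used for MCAR data in \cite{balov}, which concerns one family at a time.

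We observe a sample $D_n$ of $n$ independent records from $P_0^g$, where $P_0\in\mathcal P(G_0,\gamma)$ and $g\in\mathcal M(\beta)$ are unknown. The numbers $d$, $r$ and $\gamma,\beta\in(0,1)$ are fixed and known, and constants may depend on them. The law of $X$ given that the record is complete is denoted by $\mu$. Since $\mu(x)\propto P_0(x)g([N]\mid x)$,
\begin{equation}\label{eq:mu}
\beta P_0\le\mu\le P_0/\beta .
\end{equation}

\subsection{Lifted log-likelihood}

Let $Q$ be a known network with the same support as $P_0$. For a function $h$ of $x$ and a record $Y=(O,x_O)$ put
$$
\bar h(Y)=E_Q[h(X)\mid X_O=x_O].
$$
This quantity does not involve $g$. By MAR it is also the conditional expectation of $h(X)$ given $Y$ when $X\sim Q$. Let $w_*=P_0/Q$ and $L=\bar w_*$. Then $L(Y)=P_0(x_O)/Q(x_O)$ is the density of $P_0^g$ with respect to $Q^g$. Writing $E$ for expectation under $P_0^g$, we have
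\begin{equation}\label{eq:identity}
E[\bar h/L]=E_{Q^g}\bar h=E_Qh .
\end{equation}
Keeping only the complete records gives
\begin{equation}\label{eq:norm}
\|h\|_*^2\equiv E\,\bar h^2\ge\beta\,E_{P_0}h^2 .
\end{equation}
Both relations are classical in the theory of coarsened data; see \cite{gill}.

Up to a constant, the observed log-likelihood of a distribution $wQ$ is $E\log\bar w$. It is concave in $w$, but the functions $w$ that correspond to networks do not form a convex set. We shall let $w$ range over a convex set of polynomials instead. These may take negative values, so we continue the logarithm quadratically, as is done in empirical likelihood \cite{owen}. For $T\ge2$ let $[u]$ be the point of $[1/T,T]$ nearest to $u$, and define $\psi$ on the real line by
$$
\psi(1)=0,\qquad\psi'(1)=1,\qquad\psi''(u)=-[u]^{-2}.
$$
Thus $\psi=\log$ on $[1/T,T]$, and $T^{-2}\le-\psi''\le T^2$ everywhere. The \emph{lifted log-likelihood} is
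\begin{equation}\label{eq:Psi}
\Psi(w)=E\,\psi(\bar w(Y))-E_Qw .
\end{equation}

\subsection{Relation to NAL and the EM algorithm}

NAL uses the indicator $1_c$ only in records where the family is observed, so it needs no inference. The E-step of EM computes $\bar 1_c$ for every cell and every record. To optimize $\Psi$ over polynomials of degree $K$ we need the same conditional expectation for products of up to $K$ cell indicators. The computation is therefore an enlarged E-step. The products describe the likelihood accurately throughout a ball of constant radius around $Q$, and this is what removes the problem of local maxima.

Each of these expectations is a ratio of two probabilities of partial assignments under $Q$. Given $t$, the algorithm of \cite{korhonen} runs in time $2^{O(t)}N$ and either finds a tree decomposition of width at most $2t+1$ or reports that the treewidth exceeds $t$. With such a decomposition of the moral graph, the junction tree algorithm \cite{ls} computes the probability of a partial assignment in $N^{O(1)}2^{O(t)}$ operations.

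%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation and model selection}\label{sec:procedures}

\subsection{Fitting a given DAG}\label{sec:fit}

Suppose first that $G_0$ is known. A cell or a parent configuration is \emph{live} if it has positive probability under $P_0$. Vectors are indexed by the live cells, and $\|\cdot\|$ is the Euclidean norm. Let
$$
\Theta=\Big\{\theta:\ \theta_c\ge\gamma\text{ for all live }c,\quad \sum_k\theta_{i,kj}=1\text{ for all live }(i,j)\Big\}.
$$
This convex set contains the true table $\theta^0$. By induction along a topological order, every $\theta\in\Theta$ defines a network $Q$ with the same support as $P_0$. The rows of the remaining parent configurations are never used, and we take them to be uniform.

The complete records provide a starting point whose error is free of $N$.

\begin{pro}\label{pro:start}
The table $\theta^\mu_{i,kj}=\mu(X_i=k\mid Pa_i=j)$ satisfies $\|\theta^\mu-\theta^0\|\le\beta^{-3/2}\gamma^{-1}$.
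\end{pro}

Put $\sigma_0=(1+\beta^{-3/2}\gamma^{-1})/\gamma$. Let $\Phi(x)$ be the vector of the products $1_{c_1}\cdots1_{c_p}$ over all ordered tuples of live cells with $1\le p\le K$, and let
$$
\mathcal W_\sigma=\{1+\langle\alpha,\Phi\rangle:\ \|\alpha\|\le\sigma e^{\sigma_0}\}.
$$
For the current table $\theta$, with network $Q$, define the residuals $\xi_c=1_c-\theta_c1_{i,j}$. A function $\hat w\in\mathcal W_\sigma$ determines a new table $\theta'$, namely the Euclidean projection on $\Theta$ of the vector with entries
\begin{equation}\label{eq:update}
\theta_c+\frac{E_Q[\hat w\,\xi_c]}{\max\{\gamma,\ E_Q[\hat w\,1_{i,j}]\}} .
\end{equation}

\begin{pro}\label{pro:contract}
There are constants $T$ and $K$, depending only on $\beta$ and $\gamma$, with the following property. Let $0<\sigma\le\sigma_0$, $\theta\in\Theta$ and $\|\theta-\theta^0\|\le\gamma\sigma$. If $\hat w\in\mathcal W_\sigma$ satisfies
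\begin{equation}\label{eq:approxmax}
\Psi(\hat w)\ge\max_{\mathcal W_\sigma}\Psi-\sigma^2T^{-4},
\end{equation}
then $\|\theta'-\theta^0\|\le\gamma\sigma/3$.
\end{pro}

The fitting procedure with accuracy $\varepsilon$ is as follows.
\begin{enumerate}
\item From the complete records of a first batch, find the live cells and the conditional frequencies. Project the frequencies on $\Theta$ to obtain $\theta$. Set $\sigma=\sigma_0$.
\item On a fresh batch, maximize $\Psi$ over $\mathcal W_\sigma$ by projected stochastic gradient ascent.
\item Replace $\theta$ by $\theta'$ and $\sigma$ by $\sigma/2$. If $\sigma\le\varepsilon$, return the network $\hat P$ with table $\theta$. Otherwise go to step 2.
\end{enumerate}

\subsection{Selecting the DAG}\label{sec:select}

Exact recovery of a graph from a bounded number of records requires some separation between models, even for complete data. We express it as follows.

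\begin{deff}\label{def:rule}
A selection rule of order $\kappa$ is a polynomial-time algorithm that receives a probability table for each set of at most $\kappa$ nodes and returns a DAG. It has margin $\eta\in(0,1)$ at $(G_0,P_0)$ if it returns a DAG equivalent to $G_0$ whenever all entries of its input are within $\eta$ of the marginals of $P_0$.
\end{deff}

Here are two examples. In both, by uniform continuity of entropy, the margin depends only on $\eta_0$, $d$ and $r$.
\begin{enumerate}
\item[(a)] \emph{Known node order.} Let $l(X_i\mid A)$ be the negative conditional entropy, as in \cite{balov}. Suppose it is smaller by at least $\eta_0$ than its value at the true parents, for every set $A$ of at most $d$ predecessors that omits a true parent. Then one may maximize $l(X_i\mid A)-\eta_0|A|/(2d)$ for each node. Here $\kappa=d+1$.
\item[(b)] \emph{Unknown node order.} Suppose that the conditional mutual information $I(X_u;X_v\mid X_A)$ is at least $\eta_0$ whenever $|A|\le d$ and $A$ does not d-separate $u$ from $v$. Non-adjacent nodes are d-separated by the parents of one of them. Thresholding at $\eta_0/2$ therefore gives the skeleton and the v-structures, from which an equivalent DAG is obtained in the usual way \cite{sgs}. Here $\kappa=d+2$.
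\end{enumerate}

Under MAR the marginals of $P_0$ are not directly available. We can, however, produce a short list of guesses that includes a good one. The argument is the multiplicative weights iteration, used in a similar way in \cite{hardt}.

\begin{pro}\label{pro:list}
Let $\mathcal F$ consist of the functions $\pm1_E$, where the event $E$ fixes the values of at most $\kappa$ nodes. There are $f_1,\dots,f_s\in\mathcal F$ with $s\le3\eta^{-2}\log(1/\beta)$ such that
$$
\nu\ \propto\ \mu\exp\{\eta(f_1+\dots+f_s)\}
$$
satisfies $|E_\nu f-E_{P_0}f|\le\eta/2$ for all $f\in\mathcal F$.
\end{pro}

Given a rule and a bound $t\ge t(G_0)$, the selection procedure uses three independent batches.
\begin{enumerate}
\item For every sequence in $\mathcal F$ of the above length, reweight the complete records of the first batch and apply the rule to the weighted frequencies. Keep the resulting DAGs that have in-degree at most $d$ and for which a decomposition of width at most $2t+1$ is found.
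\item Fit each of them on the second batch with $\varepsilon=\beta\eta^2/(2\sqrt N)$. Drop a candidate if some step of the fitting procedure is undefined.
\item Choose the fitted network with the largest observed likelihood on the third batch. Apply the rule to its marginals and return the result $\hat G$.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consistency and its computational cost}\label{sec:main}

The two procedures depend on the treewidth only through inference. To show that this dependence cannot be avoided, we assume the subexponential hardness of learning parity with noise \cite{bfkl}.

\begin{con}\label{con:lpn}
Let $A\in\mathbb F_2^{64m\times m}$ and $s\in\mathbb F_2^m$ be uniform, and let $e\in\mathbb F_2^{64m}$ have Bernoulli$(1/8)$ entries, all independent. There is $b\in(0,1/2]$ such that, for all large $m$, no Boolean circuit of size at most $2^{m^b}$ distinguishes $(A,As+e)$ from a uniformly random pair with advantage greater than $2^{-m^b}$.
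\end{con}

The advantage is the difference between the two acceptance probabilities. The algorithm of \cite{bkw} takes time $2^{O(m/\log m)}$, and needs far more than $64m$ equations.

A \emph{learner on $G$ with accuracy $\varepsilon$} is a randomized circuit that reads $D_n$ and, for every $P_0\in\mathcal P(G,\gamma)$ and $g\in\mathcal M(\beta)$, returns with probability at least $2/3$ a network within total variation distance $\varepsilon$ of $P_0$. The circuit may depend arbitrarily on $G$, and the network it returns may have any graph. Its size includes its input wires, so it is at least $nN$.

\begin{thm}\label{th:main}
Fix $d$, $r$, $\gamma$ and $\beta$. In (i) and (ii), let $P_0\in\mathcal P(G_0,\gamma)$, $g\in\mathcal M(\beta)$ and $\varepsilon,\delta\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that the fitting procedure, given $G_0$, uses at most $N^C\varepsilon^{-2}\log(2/\delta)$ records and $N^C2^{Ct(G_0)}$ arithmetic operations per record, and
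$$
\Pr\big(\KL(P_0\,\|\,\hat P)\le\varepsilon^2/2\big)\ge1-\delta .
$$
\item[(ii)] Fix also $\eta$ and a selection rule. There is a constant $C$ such that, if the rule has margin $\eta$ at $(G_0,P_0)$ and $t\ge t(G_0)$, the selection procedure uses at most $N^C\log(2/\delta)$ records and $N^C2^{Ct}$ arithmetic operations per record, and
$$
\Pr\big(\hat G\text{ is equivalent to }G_0\big)\ge1-\delta .
$$
\item[(iii)] Assume Condition \ref{con:lpn}, $r\ge8$ and $\gamma\le8^{-4(d+1)}$. There are constants $\varepsilon_0,c_0,t_0>0$ such that, for every DAG $G$ with $t(G)\ge t_0$, every learner on $G$ with accuracy $\varepsilon_0$ has size at least $2^{t(G)^{c_0}}$.
\end{enumerate}
\end{thm}

Parts (i) and (ii) are unconditional. Their sample sizes do not depend on the treewidth, so the obstacle in (iii) is purely computational. The running time is polynomial whenever $t(G_0)=O(\log N)$, which covers Markov chains, trees and polytrees of bounded in-degree. For larger treewidth, any exact inference method can replace the junction tree algorithm in (i).

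Part (iii) holds for every $\beta<1$, with $\varepsilon_0=\min\{1-\beta,1/2\}/16$. Its proof uses only two patterns: a record is either complete or restricted to a fixed set $O_0$, and the choice depends only on $X_{O_0}$. The mechanism is therefore MAR also in the narrower, variable-level sense of \cite{broeck}. The proof remains valid if all tables but one are disclosed to the learner.

Together, (i) and (iii) classify all graphs of bounded in-degree.

\begin{cor}\label{cor:dichotomy}
Under the assumptions of part (iii), let $G_N$ be any sequence of DAGs with $N$ nodes. Learners on $G_N$ of size $2^{(\log N)^{O(1)}}$ exist for every fixed accuracy if and only if $t(G_N)\le(\log N)^{O(1)}$.
\end{cor}

If the mechanisms are restricted to be MCAR, then $\mu=P_0$ and relative frequencies give polynomial-size learners for every such sequence.

The hardness extends to the simplest model selection problem, that of deciding whether one edge is present.

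\begin{cor}\label{cor:edge}
Under the assumptions of part (iii), every DAG $G$ with $t(G)\ge t_0$ has a node with the following property. Let $G^0$ be obtained by giving this node two new binary parents $U_1,U_2$, and let $G^1$ contain in addition the edge $U_1\to U_2$. Suppose $P_0$ is an $8^{-4(d+3)}$-regular network, either on $G^0$, or on $G^1$ with $|\mathrm{corr}(U_1,U_2)|\ge8\varepsilon_0$. A circuit that decides between the two cases with probability $2/3$, for all such $P_0$ and all $g\in\mathcal M(\beta)$, has size at least $2^{t(G)^{c_0}}$.
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Passing from MCAR to MAR changes the computational nature of learning a Bayesian network. Under MCAR, available case methods such as NAL work on every graph. Under MAR with a constant fraction of complete records, the two drawbacks of EM turn out to be of different kinds. Local maxima can be removed at polynomial cost. The dependence on treewidth cannot be removed on any graph, given Condition \ref{con:lpn}.

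Several limitations remain. The exponent $C$ depends on $\beta$, $\gamma$ and $\eta$, and our bounds on it are too large for the procedures to be practical as stated. We do not know whether a running time polynomial in $1/\beta$ is possible, or whether regularity can be dropped. The lower bound loses a power of the treewidth, and on general graphs it uses eight states and some deterministic tables. The corresponding classification for binary networks is open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}\label{sec:proofs}

The first lemma is the reason why the constants do not depend on $N$. The orthogonality of the residuals $\xi_c$ is also the basis of the robust estimator in \cite{cheng}. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$.

\begin{lem}\label{lem:mart}
Let $\theta\in\Theta$ and $M_u=\sum_cu_c\xi_c$. Then $E_Qe^{\tau M_u}\le e^{\tau^2\|u\|^2/2}$ for all real $\tau$. Moreover $\|M_u\|_2\le\|u\|$ and $\|M_u\|_4\le2\|u\|$.
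\end{lem}

\begin{proof}
Reveal the nodes in a topological order. Let $c_i$ be the cell of node $i$ that occurs, and let $u^{(i)}$ be the part of $u$ belonging to node $i$. The contribution of this node to $M_u$ is $u_{c_i}$ minus its conditional mean given the earlier nodes, and $|u_{c_i}|\le\|u^{(i)}\|$. Hoeffding's lemma, applied node by node, gives the first claim. Orthogonality of martingale differences gives the second. For $\|u\|=1$ the first claim implies $Q(|M_u|>x)\le2e^{-x^2/2}$, so $E_QM_u^4\le\int_0^\infty8x^3e^{-x^2/2}dx=16$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:start}}]
Take $\theta=\theta^0$ in Lemma \ref{lem:mart}. By \eqref{eq:mu}, $E_{P_0}(\mu/P_0)^2\le1/\beta$. The Cauchy--Schwarz inequality gives $E_\mu M_u\le\beta^{-1/2}$ for every unit vector $u$. Hence the vector with entries
$$
E_\mu\xi_c=\mu(Pa_i=j)(\theta_c^\mu-\theta_c^0)
$$
has norm at most $\beta^{-1/2}$. It remains to note that $\mu(Pa_i=j)\ge\beta\gamma$.
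\end{proof}

The next lemma shows that the density ratio is close to a polynomial. Until the end of the proof of Proposition \ref{pro:contract}, $C$ denotes constants that depend only on $\beta$ and $\gamma$, and not on $T$, $K$ or $\sigma$.

\begin{lem}\label{lem:taylor}
Let $\theta\in\Theta$, $\|\theta-\theta^0\|\le\gamma\sigma$ and $0<\sigma\le\sigma_0$. Put $\lambda_c=\log(\theta^0_c/\theta_c)$, $\Lambda=\sum_c\lambda_c1_c$ and $w_K=\sum_{p=0}^K\Lambda^p/p!$. Then
\begin{enumerate}
\item[(a)] $w_*=e^\Lambda$, $|\Lambda|\le\sqrt N\sigma$ and $w_K\in\mathcal W_\sigma$;
\item[(b)] $\KL(P_0\|Q)\le\sigma^2/2$;
\item[(c)] $E_Qw_*^p\le C$ for $|p|\le18$, and $\|w_*-w_K\|_4\le C\sigma2^{-K}$ for every $K\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
All entries of both tables are at least $\gamma$, so $\|\lambda\|\le\sigma$. The identity $w_*=e^\Lambda$ is the factorization of the two networks. Exactly $N$ cells occur at each point of the support, so $|\Lambda|\le\sqrt N\sigma$. The coefficients of degree $p$ in $w_K$ form the tensor $\lambda^{\otimes p}/p!$. Their total norm is at most $\sum_{p\ge1}\sigma^p/p!\le\sigma e^{\sigma_0}$. This proves (a).

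We have $\Lambda=M_\lambda-\sum_i\Delta_i$, where $\Delta_i\ge0$ is the divergence $\KL(\theta_{i,\cdot j}\|\theta^0_{i,\cdot j})$ at the parent configuration $j$ that occurs. By Hoeffding's lemma,
$$
1=\sum_k\theta_{i,kj}e^{\lambda_{i,kj}}\le\exp\{-\Delta_i+\|\lambda^{(i)}\|^2/2\}.
$$
Thus $\sum_i\Delta_i\le\sigma^2/2$ pointwise, and $\KL(Q\|P_0)=-E_Q\Lambda\le\sigma^2/2$. Exchanging the two tables gives (b).

Let $W=|\Lambda|/\sigma$. Then $W\le|M_\lambda|/\sigma+\sigma_0/2$, and Lemma \ref{lem:mart} gives
$$
E_Qe^{\tau W}\le2\exp\{\tau^2/2+\tau\sigma_0/2\}\qquad(\tau\ge0).
$$
For $|p|\le18$ we have $w_*^p\le e^{18\sigma_0W}$. Since $\sigma_0\ge1$, we also have
$$
|w_*-w_K|\le\sum_{p>K}\frac{\sigma^pW^p}{p!}\le\sigma2^{-K}e^{2\sigma_0W}.
$$
These three bounds give (c).
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:contract}}]
Let $T\ge2$ and $K=\lceil5\log_2T\rceil$. We choose $T$ at the end.

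\smallskip\noindent\emph{Step 1: $w_K$ is almost stationary.} By the Cauchy--Schwarz and conditional Jensen inequalities, every $h$ satisfies
$$
\|h\|_*^2=E_{Q^g}[L\bar h^2]\le\|w_*\|_2\|h\|_4^2 .
$$
Lemma \ref{lem:taylor}(c) therefore gives
\begin{equation}\label{eq:taylorstar}
\|w_K-w_*\|_*\le C\sigma T^{-5}.
\end{equation}

The difference $1/u-\psi'(u)$ vanishes on $[1/T,T]$. It equals $(u-T)^2/(uT^2)$ for $u>T$, and $(1-Tu)^2/u$ for $0<u<1/T$. In the last two cases it lies between $0$ and $v=\max\{u,1/u\}$, while $v>T$ and $|u-1|\ge1/2$. So for all $u>0$,
$$
|\psi'(u)-1/u|\le2T^{-3}|u-1|\,v^4 .
$$
It follows that
\begin{align*}
E(\psi'(L)-1/L)^2&\le4T^{-6}E_{Q^g}\big[(L-1)^2(L^9+L^{-7})\big]\\
&\le4T^{-6}\|w_*-1\|_4^2\,\big(2E_Q[w_*^{18}+w_*^{-14}]\big)^{1/2}\le C\sigma^2T^{-6}.
\end{align*}
Here we used Cauchy--Schwarz, conditional Jensen, and Lemma \ref{lem:taylor}(c) with $K=0$. Since $\psi'$ is $T^2$-Lipschitz, this and \eqref{eq:taylorstar} yield
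\begin{equation}\label{eq:grad}
\big(E(\psi'(\bar w_K)-1/L)^2\big)^{1/2}\le C\sigma T^{-3}.
\end{equation}

\smallskip\noindent\emph{Step 2: $\hat w$ is close to $w_*$.} Let $h=\hat w-w_K$. We use \eqref{eq:approxmax}, then $\psi''\le-T^{-2}$ together with \eqref{eq:identity}, and then \eqref{eq:grad}:
\begin{align*}
-\sigma^2T^{-4}\le\Psi(\hat w)-\Psi(w_K)&\le E\big[(\psi'(\bar w_K)-1/L)\,\bar h\big]-\frac{\|h\|_*^2}{2T^2}\\
&\le C\sigma T^{-3}\|h\|_*-\frac{\|h\|_*^2}{2T^2}.
\end{align*}
Hence $\|h\|_*\le C\sigma/T$. By \eqref{eq:taylorstar} and \eqref{eq:norm},
\begin{equation}\label{eq:close}
\big(E_{P_0}(\hat w-w_*)^2\big)^{1/2}\le C\sigma/T .
\end{equation}

\smallskip\noindent\emph{Step 3: return to tables.} If $\|f\|_4\le2$, then \eqref{eq:close} and Lemma \ref{lem:taylor}(c) give
$$
|E_Q[\hat wf]-E_{P_0}f|=\Big|E_{P_0}\Big[(\hat w-w_*)\frac f{w_*}\Big]\Big|\le\frac{C\sigma}T\big(E_Q[f^2/w_*]\big)^{1/2}\le\frac{C\sigma}T .
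$$
Write $\pi_{i,j}=P_0(Pa_i=j)\ge\gamma$, and let $\hat\pi_{i,j}$ be the denominator in \eqref{eq:update}. Taking $f=1_{i,j}$ gives $|\hat\pi_{i,j}-\pi_{i,j}|\le C\sigma/T$. Taking $f=M_u$ for all unit vectors $u$ shows that the vector with entries
$$
\zeta_c=E_Q[\hat w\xi_c]-E_{P_0}\xi_c=E_Q[\hat w\xi_c]-\pi_{i,j}(\theta_c^0-\theta_c)
$$
has norm at most $C\sigma/T$. The difference between \eqref{eq:update} and $\theta_c^0$ is
$$
\frac{\zeta_c+(\pi_{i,j}-\hat\pi_{i,j})(\theta_c^0-\theta_c)}{\hat\pi_{i,j}} .
$$
As $\hat\pi_{i,j}\ge\gamma$ and $\|\theta^0-\theta\|\le\gamma\sigma_0$, this vector has norm at most $C\sigma/T$. Projection on $\Theta$ does not increase the distance to $\theta^0$. We finish by taking $T\ge3C/\gamma$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:list}}]
Start with $\nu=\mu$, for which $\KL(P_0\|\nu)\le\log(1/\beta)$ by \eqref{eq:mu}. If the conclusion fails for $\nu$, some $f\in\mathcal F$ has $E_{P_0}f-E_\nu f>\eta/2$. Let $\nu'\propto\nu e^{\eta f}$. By Hoeffding's lemma,
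$$
\KL(P_0\|\nu')-\KL(P_0\|\nu)=-\eta E_{P_0}f+\log E_\nu e^{\eta f}\le-\eta^2/2+\eta^2/8<-\eta^2/3 .
$$
The divergence is non-negative, so this can happen at most $3\eta^{-2}\log(1/\beta)$ times.
\end{proof}

The following two lemmas prepare the lower bound. We use three facts about undirected graphs.
\begin{enumerate}
\item[(G1)] For an absolute constant $c_1>0$, every graph of treewidth $t$ has a square grid minor of side $\Omega(t^{c_1})$ \cite{chekuri}.
\item[(G2)] Every planar graph with $p$ vertices is a minor of a square grid of side $O(p)$ \cite{rst}.
\item[(G3)] If a graph $F$ of maximum degree at most three is a minor of another graph, then the latter contains a subdivision of $F$ \cite[Section 1.7]{diestel}.
\end{enumerate}
Grid minors were used for worst-case inference in \cite{chandra}. Here we must also respect the given edge directions. A \emph{collider} on a path in the skeleton is an interior vertex into which both of its path edges point. We write $|F|$ for the number of vertices of $F$.

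\begin{lem}\label{lem:subdiv}
There is an absolute constant $C_1$ such that the following holds. Let $F$ be a planar graph of maximum degree at most three, $|F|\ge2$, and let $t(G)\ge(d+1)|F|^{C_1}$. Then the skeleton of $G$ contains a subdivision of $F$ in which every path replacing an edge of $F$ has at least two colliders.
\end{lem}

\begin{proof}
Let $t'$ be the treewidth of the skeleton. Add to each bag of a tree decomposition of the skeleton the parents of its nodes. Each family then lies in a bag. The bags containing a given node remain connected, because the subtree of each of its children meets its own. Hence $t(G)+1\le(d+1)(t'+1)$.

Consider the gadget made of a four-cycle $a_1a_2b_2b_1$, an entry vertex adjacent to $a_1$ and $a_2$, and an exit vertex adjacent to $b_1$ and $b_2$. Insert two gadgets in series into every edge of $F$. The resulting graph is planar, has maximum degree at most three, and has $O(|F|)$ vertices. By (G1)--(G3), the skeleton contains a subdivision of it if $C_1$ is large enough.

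In each subdivided gadget, let $v$ be the last vertex of the cycle in a topological order of $G$. Both cycle edges at $v$ point into it. Choose $a\in\{a_1,a_2\}$ and $b\in\{b_1,b_2\}$ different from $v$. One of the two arcs of the cycle between $a$ and $b$ has $v$ in its interior. Keep only the path from the entry to $a$, this arc, and the path from $b$ to the exit. Each gadget is thereby reduced to a path with a collider.
\end{proof}

The next lemma makes a fixed set of nodes reveal a noisy codeword and nothing else. Masking the wires of a circuit with random bits is a standard device of randomized encodings \cite{aik}. The colliders allow us to apply it whatever the directions of the edges are.

\begin{lem}\label{lem:embed}
There is an absolute constant $C_2$ such that the following holds when $r\ge8$, $m\ge2$ and $t(G)\ge(d+1)m^{C_2}$. Let $A\in\mathbb F_2^{64m\times m}$, $a\in\mathbb F_2^{64m}$ and $p\in[1/2,2/3]$. Let $s$ and $e$ be as in Condition \ref{con:lpn}, let $S$ be an independent Bernoulli$(p)$ bit, and put
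$$
y=As+Sa+e .
$$
There are a set of nodes $O_0$, depending only on $G$ and $m$, a uniform bit vector $u'$ independent of $(s,S,e)$, and a random vector $X$ with law $P_{A,a,p}\in\mathcal P(G,8^{-4(d+1)})$ such that
\begin{enumerate}
\item[(a)] $S$ is a fixed function of at most two coordinates of $X$;
\item[(b)] $y$ is a function of $(A,a,X_{O_0})$;
\item[(c)] fixed circuits of size $N^{O(1)}$ compute $X$ from $(A,a,s,S,e,u')$, and $X_{O_0}$ from $(A,a,y,u')$.
\end{enumerate}
\end{lem}

\begin{proof}
All arithmetic is modulo two.

\smallskip\noindent\emph{Step 1: a planar circuit.} Draw $65m+1$ horizontal lines, which carry from the left the bits $z_l$ of $z=(s,S,e)$. A gate adds $\omega$ times the value of one line to an adjacent line, where $\omega\in\{0,1\}$ is a switch. Three gates exchange two adjacent lines, so $O(m)$ gates add any line to any other, under the control of one switch. Hence a fixed sequence of $O(m^3)$ gates, whose switches are constants or entries of $(A,a)$, produces $y$ at the right ends of the last $64m$ lines.

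Let $F$ have a vertex at each end of each line. For each gate, add a vertex on each of its two lines and join them by an edge. Together with the pieces of the lines, this is a planar graph of maximum degree three with $O(m^3)$ vertices. Lemma \ref{lem:subdiv} gives a subdivision $H$ of $F$ inside $G$. We regard $H$ as a directed subgraph of $G$.

Call the vertices of $F$ and the colliders on the subdividing paths \emph{stations}. They cut $H$ into paths, called \emph{segments}. Each segment $f$ inherits the value $v_f$ carried by the corresponding edge of $F$ in the circuit. A station has at most two \emph{checks}, which are linear forms in the values of its segments:
\begin{itemize}
\item the left end of line $l$ has the check $v_f$, with value $z_l$;
\item the vertex that a gate reads has the checks $v_{\rm left}+v_{\rm right}$ and $v_{\rm left}+v_{\rm gate}$, with value $0$;
\item the vertex that a gate modifies has the check $v_{\rm left}+\omega v_{\rm gate}+v_{\rm right}$, with value $0$;
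\item a collider has the sum of the values of its two segments as its check, with value $0$;
\item the right end of a line carrying $y_l$ has the check $v_f$, with value $y_l$.
\end{itemize}
The other right ends have no check.

\smallskip\noindent\emph{Step 2: masking.} Give each segment an independent uniform bit $u_f$, its \emph{pad}. The \emph{report} of a check $\chi$ is $\chi(u)+z_l$ at the left end of line $l$, and $\chi(u)$ otherwise. Put $u'=u+v$. This vector is uniform and independent of $z$. By linearity, the report equals $\chi(u')+y_l$ at the right end of a line carrying $y_l$, and it equals $\chi(u')$ everywhere else.

The reports are therefore computable from $(A,a,y,u')$. Conversely, going through the circuit in order, the reports other than those at the right ends determine the coordinates of $u'$ one after another. The remaining reports then determine $y$.

\smallskip\noindent\emph{Step 3: the network.} A segment has no collider, so it has a vertex, possibly an end, from which all its edges point away. Call this vertex its source. A \emph{sink} is a vertex with no outgoing edge in $H$. All colliders are sinks and all sinks are stations.

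A station that is not a sink is a vertex of $F$. Choose one of its outgoing edges and follow the subdividing path that begins with it. The edges point forward until the first collider, which we call the \emph{outlet} of the station. Every subdividing path has at least two colliders, so no collider is the outlet of two stations. We define the variables as follows.
\begin{itemize}
\item A station that is not a sink holds the pads of its segments. If it is the left end of line $l$, it also holds $z_l$.
\item An interior vertex of a segment holds the pad of that segment. If the segment leads from a station to its outlet, the vertex also holds the reports of that station.
\item A sink holds its own reports. If it is an outlet, it also holds the reports forwarded to it.
\item A node outside $H$ is constant.
\end{itemize}
Each node holds at most three bits. The pad of a segment is drawn at its source, and $z_l$ is drawn at the left end of line $l$. Every variable is then a function of its parents in $H$ and of fresh independent bits, so the law of $X$ is a network on $G$. The parameter $p$ enters only one table.

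Each variable is a function of at most four coordinates of $(z,u)$. These are independent and take each value with probability at least $1/8$. A cell of positive probability therefore has probability at least $8^{-4(d+1)}$.

Let $O_0$ consist of the sinks and the nodes outside $H$. Apart from constants, $X_{O_0}$ is exactly the list of all reports, so Step 2 gives (b) and (c). Finally, $S$ is either held at the left end of its line, or is the sum of the report held there and the pad held by the neighbouring vertex. This gives (a).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
{\it For (i) it remains to solve the concave problems from data. For (ii) we show that one candidate is fitted accurately, and that no distant candidate can then have a larger likelihood. For (iii) we let the chance of a complete record depend on the hidden bit $S$. The observed nodes almost determine $S$, so this can be imitated by a MAR mechanism. No small circuit can recover $S$ from them, so the sample looks like an MCAR sample from a network in which $S$ is biased.}

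\medskip\noindent{\bf Part (i)}

Every live cell has $\mu$-probability at least $\beta\gamma$, and there are at most $Nr^{d+1}$ cells. By Hoeffding's inequality, $O(N\log(2N/\delta))$ records suffice for the following to hold with probability $1-\delta/2$: all live cells appear in complete records, and the conditional frequencies are within Euclidean distance $1$ of $\theta^\mu$. By Proposition \ref{pro:start}, the initial table then satisfies $\|\theta-\theta^0\|\le\gamma\sigma_0$.

Consider a round with parameter $\sigma$, and let $R=\sigma e^{\sigma_0}$. Regard $\Psi$ as a concave function of $\alpha$ on the ball of radius $R$, with maximizer $\alpha_*$. A record $Y$ gives the unbiased gradient estimate
$$
\Gamma=\psi'\big(1+\langle\alpha,\bar\Phi(Y)\rangle\big)\,\bar\Phi(Y)-E_Q\Phi .
$$
We have $\|\Phi\|^2\le2N^K$ and $|\psi'(u)|\le1+T^2|u-1|$, so $\|\Gamma\|\le B$ for a known $B=O(N^K)$.

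Run $n'$ steps of projected gradient ascent from $\alpha_1=0$, with step size $R/(B\sqrt{n'})$ and one fresh record per step. Let $\hat\alpha$ be the average of the iterates. The analysis is standard \cite{nemirovski}. Telescoping $\|\alpha_s-\alpha_*\|^2$ gives $\sum_s\langle\Gamma_s,\alpha_*-\alpha_s\rangle\le RB\sqrt{n'}$. The terms $\langle\nabla\Psi(\alpha_s)-\Gamma_s,\alpha_*-\alpha_s\rangle$ are martingale differences bounded by $4RB$. By concavity and Azuma's inequality, with probability at least $1-\delta'$,
$$
\Psi(\alpha_*)-\Psi(\hat\alpha)\le\frac{RB}{\sqrt{n'}}\Big(1+4\sqrt{2\log(1/\delta')}\Big).
$$
Thus \eqref{eq:approxmax} holds with $n'=O(N^{2K}\sigma^{-2}\log(2/\delta'))$. Proposition \ref{pro:contract} then preserves the inequality $\|\theta-\theta^0\|\le\gamma\sigma$ when $\sigma$ is halved.

Number the rounds backwards by $p=1,2,\dots$. In round $p$ we have $\sigma>2^{p-1}\varepsilon$, and we take $\delta'=2^{-p-1}\delta$. The failure probabilities sum to at most $\delta/2$, and the batch sizes sum to $O(N^{2K}\varepsilon^{-2}\log(2/\delta))$. At termination $\sigma\le\varepsilon$, and Lemma \ref{lem:taylor}(b) gives the stated accuracy.

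Each gradient and each update \eqref{eq:update} requires $N^{O(K)}$ probabilities of partial assignments. This gives the bound on the number of operations.

\medskip\noindent{\bf Part (ii)}

There are $N^{O(1)}$ sequences in the first step. For the sequence of Proposition \ref{pro:list}, the weights lie between two positive constants. By Hoeffding's inequality and a union bound, with $O(\log(2N/\delta))$ records the weighted frequencies are within $\eta/2$ of the marginals of $\nu$, with probability $1-\delta/3$. The rule then returns a DAG $G'$ equivalent to $G_0$.

Equivalent DAGs are connected by a sequence of reversals of edges $u\to v$ for which $Pa_v=Pa_u\cup\{u\}$ \cite{chickering}. After such a reversal, both new families are contained in the old family of $v$. So every family of $G'$ is contained in a family of $G_0$. It follows that $G'$ has in-degree at most $d$, that $t(G')\le t$, and that $P_0\in\mathcal P(G',\gamma)$.

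The candidate $G'$ is therefore kept. By the proof of part (i) and Lemma \ref{lem:taylor}(a), with probability $1-\delta/3$ its fitted network $Q'$ satisfies
$$
Q'\ge e^{-\sqrt N\varepsilon}P_0=e^{-\beta\eta^2/2}P_0
$$
pointwise. If the third batch has $n'$ records, the likelihood ratio of the chosen network to $P_0$ is then at least $e^{-n'\beta\eta^2/2}$.

Let $Q$ be a fitted network at total variation distance more than $\eta$ from $P_0$. Using MAR for the equality and keeping only the complete records for the first inequality, we get
$$
E\sqrt{\frac{Q(X_O)}{P_0(X_O)}}=1-\frac12\sum_Y\Big(\sqrt{Q^g}-\sqrt{P_0^g}\Big)^2\le1-\frac\beta2\sum_x\Big(\sqrt Q-\sqrt{P_0}\Big)^2\le1-\frac{\beta\eta^2}2 .
$$
By Markov's inequality, the likelihood ratio of $Q$ reaches $e^{-n'\beta\eta^2/2}$ with probability at most $e^{-n'\beta\eta^2/4}$. Take $n'=O(\log(2N/\delta))$ and a union bound over the candidates. Except on a further event of probability $\delta/3$, the chosen network is within $\eta$ of $P_0$. So are its marginals, and the rule returns a DAG equivalent to $G_0$.

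All candidates have decompositions of width at most $2t+1$, and the number of steps in a fit does not depend on whether the candidate is correct. This gives the bound on the number of operations.

\medskip\noindent{\bf Part (iii)}

The class $\mathcal M(\beta)$ shrinks as $\beta$ grows, so we may assume $\beta\ge1/2$. Put
$$
\varepsilon_0=\frac{1-\beta}{16},\qquad p_0=\frac12,\qquad p_1=\frac1{1+\beta}.
$$
Then $p_1-p_0\ge4\varepsilon_0$. Apply Lemma \ref{lem:embed} with $m=\lfloor(t(G)/(d+1))^{1/C_2}\rfloor$, and draw $A$ and $a$ uniformly. The same pair $(A,a)$ is used for all records.

\smallskip\noindent\emph{Decoding.} Choose $(\hat s,\hat S)$ to minimize the Hamming distance from $A\hat s+\hat Sa$ to $y$, with ties broken by a fixed rule. By Lemma \ref{lem:embed}(b), $\hat S$ is a function of $X_{O_0}$ for given $(A,a)$. We extend it arbitrarily to unused states.

We have $\hat S=S$ if $e$ has weight at most $12m$ and all vectors $As'+a$ have weight greater than $24m$. Each $As'+a$ is uniform. Hoeffding's inequality and a union bound over $s'$ give
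\begin{equation}\label{eq:decode}
\Pr(\hat S\ne S)\le e^{-m/2}+2^me^{-2m}\le2e^{-m/2}.
\end{equation}

\smallskip\noindent\emph{Scenarios.} In each of the following, a record is either complete or restricted to $O_0$.
\begin{itemize}
\item Scenario $0$. The network is $P_{A,a,p_0}$. A record is complete with probability $1$ if $\hat S=1$, and with probability $\beta$ if $\hat S=0$.
\item Scenario $0'$. The same, with $S$ in place of $\hat S$.
\item Scenario $1$. The network is $P_{A,a,p_1}$. A record is complete with probability $(1+\beta)/2$, independently of $X$.
\end{itemize}
For every $(A,a)$, the mechanisms of scenarios $0$ and $1$ belong to $\mathcal M(\beta)$. By \eqref{eq:decode}, the laws of $(A,a,D_n)$ in scenarios $0$ and $0'$ are within total variation distance $2ne^{-m/2}$.

In scenario $0'$ a record is complete with probability $(1+\beta)/2$. Given that it is complete, $S$ is Bernoulli$(p_1)$, and $(s,e,u')$ keeps its law and its independence from $S$. Complete records thus have the same frequency and the same law in scenarios $0'$ and $1$. In both, an incomplete record is computed from $(A,a,y,u')$ with $y=As+e+Sa$, and only the law of $S$ differs. Let scenario $*$ be obtained from either of them by using an independent uniform vector $y$ in each incomplete record.

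\smallskip\noindent\emph{A learner gives a test.} Suppose a learner with accuracy $\varepsilon_0$ has size $\Sigma\ge nN$. Run it on $D_n$, draw a constant number of samples from the network it returns, and compare the frequency of $S=1$ with $(p_0+p_1)/2$. This is possible by Lemma \ref{lem:embed}(a). With enough samples the test is correct with probability at least $0.65$ in each of scenarios $0$ and $1$. Its advantage is thus at least $0.3$, and its size is polynomial in $\Sigma$.

\smallskip\noindent\emph{A test contradicts Condition \ref{con:lpn}.} Pass from scenario $0'$, or from scenario $1$, to scenario $*$ by changing one record at a time. Given a challenge $(A,y')$, draw $a$ and generate the other $n-1$ records by Lemma \ref{lem:embed}(c). Generate the remaining record in the same way if it is to be complete. If it is to be incomplete, draw $S$ from the appropriate law and use $y=y'+Sa$. According as $y'$ equals $As+e$ or is uniform, we obtain one or the other of two consecutive intermediate distributions.

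All auxiliary random choices are independent of the challenge, so they can be fixed without reducing the advantage. The resulting circuit has size at most $\Sigma^{C_3}$ for a constant $C_3\ge2$. If $\Sigma^{C_3}\le2^{m^b}$, Condition \ref{con:lpn} bounds each of the $2n$ steps by $2^{-m^b}$, and so
$$
0.3\le2ne^{-m/2}+2n2^{-m^b}.
$$
As $n\le\Sigma\le2^{m^b/2}$ and $b\le1/2$, this is false for large $m$. Hence $\Sigma>2^{m^b/C_3}$, which is at least $2^{t(G)^{c_0}}$ for $c_0=b/(2C_2)$ and $t(G)$ large enough.
\end{proof}

\begin{rem}
The proof of part (iii) uses only properties (a)--(c) of the network and the pseudorandomness of $As+e$, and \eqref{eq:decode} holds for every fixed $A$. If $A$ has three ones in each row, the variables $(s,S,y)$ themselves form a binary network of in-degree at most four, with all table entries in $[1/8,7/8]$. If $As+e$ is pseudorandom for such a matrix, an assumption of the type introduced in \cite{alekhnovich}, the same argument applies to this network with $X_{O_0}=y$. Deterministic tables are needed only to cover every graph.
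\end{rem}

\begin{proof}[{\bf Proof of Corollary \ref{cor:dichotomy}}]
Necessity follows from part (iii). Sufficiency follows from part (i) and Pinsker's inequality, once arithmetic operations are converted to bit operations. For this, decrease $\gamma$ to a rational number, and round the iterates and tables to polynomially many bits inside their convex domains. Probabilities under a rational table are computed exactly. The gradient bound changes by an arbitrarily small amount, and the gap between $\gamma\sigma/3$ and $\gamma\sigma/2$ absorbs the rounding of the tables.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:edge}}]
Take the node at the left end of the line carrying $S$. Let $U_1$ be a new uniform bit, put $U_2=U_1+S$, and let this node compute $S$ as $U_1+U_2$. Neither new node belongs to $O_0$. Each variable still depends on at most four independent bits, and the in-degree is at most $d+2$, which gives the stated regularity.

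In scenario $0$ the two new nodes are independent, so the law is a network on $G^0$. In scenario $1$ it is a network on $G^1$, and their correlation has absolute value $2p_1-1\ge8\varepsilon_0$. A circuit that decides between the two cases is a test with advantage at least $1/3$. The last step in the proof of part (iii) applies without change.
\end{proof}

\end{document}
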